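# The critical number of seeds of the Voronoi Depth for noisy Gaussian functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask whether the Voronoi Depth has a right number of seeds when measurements are noisy. We consider $n$ Gaussian Matérn fields of smoothness $\alpha\in(1/3,1)$, measured with Gaussian noise at the points of a common Poisson process of intensity $m$. For hexagonal tessellations of a polygon, we find an explicit number of seeds $K^\star\asymp m^{1/(1+\alpha)}$ at which the errors due to averaging and to noise cancel to first order. For every $n\ge3$, the Voronoi Depth with $K^\star$ seeds estimates the sample integrated simplicial depth at the best rate attainable by any estimator. Suppose that $n\gg m^{\alpha/(2+2\alpha)}$, and that the number of seeds satisfies $K\to\infty$ and $K\le m/(\log m)^2$. Then the error has the parametric order $m^{-1/2}$ if and only if $K=K^\star+O(\sqrt m)$, and the estimator is asymptotically efficient if and only if $K=K^\star+o(\sqrt m)$. When the noise variance is known, a discrepancy rule attains the optimal rate without knowledge of the covariance. We also construct rate-optimal tessellations of the sphere.

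**Keywords:** discrepancy principle, efficiency, functional data analysis, integrated depth, measurement error.

## 1 Introduction

In this work, we study how many seeds the Voronoi Depth should have when functional data are measured with noise. This depth was introduced by Cavazzutti et al. [2027] to rank functions on non-convex or curved supports. It averages the measurements of each function within the cells of a Voronoi tessellation, and sums the univariate depths of these averages with area weights. Its target is the integrated depth of Fraiman and Muniz [2001]. The number of seeds is left to the user. The consistency theory in that paper concerns exact measurements, and asks that the cells shrink while containing more and more locations.

Depths of discretely observed curves were studied by Nagy et al. [2016]. For noisy curves on an interval, Nagy and Ferraty [2019] obtained consistency and rates under weak distributional assumptions, by smoothing each curve first. Their rates are inherited from the reconstruction of the curves, and are therefore nonparametric in the number of measurements. Kalogridis et al. [2026] reach a parametric rate in the number of functions from noisy discrete data, but for a population location. Smooth functionals of a single signal can also be estimated at the parametric rate, through explicit bias corrections [see, e.g., Birgé and Massart, 1995, Koltchinskii and Zhilova, 2021].

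We show that, in a Gaussian model, the Voronoi Depth needs no such correction. Averaging over a cell removes part of the variance of the field, while the noise adds variance. When the two amounts agree, the leading error vanishes. Consider $n$ Matérn fields of smoothness $\alpha\in(1/3,1)$ on a polygon, measured at about $m$ common random locations, and a hexagonal tessellation with $K\asymp K^\star$ seeds. For $\alpha\ne2/3$ we prove that

$$
\mathrm E(\mathrm{VD}-\mathrm{IFD}_n)^2\asymp\frac1m+\frac1{n\,m^{(2+\alpha)/(2+2\alpha)}}+\Big(\frac{K-K^\star}{m}\Big)^2 .
$$

No estimator can avoid the first two terms, and at $K=K^\star$ the constant in the first is also optimal. Take $\alpha=0.45$, the smoothness used in the simulations of Cavazzutti et al. [2027], and $n\gg m^{0.16}$. The root mean squared error is then of order $m^{-1/2}$ at $K^\star$, and of order about $m^{-0.31}$ at any other fixed multiple of $K^\star$.

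Matching the variance of an estimate to that of its target is an old idea. It underlies constrained Bayes estimation [Louis, 1984] and covariance-matching kriging [Aldworth and Cressie, 2003], where the estimate is modified to enforce the match. A common rescaling cannot help here, because it leaves ranks unchanged, so the match must come from the cells. Our selection rule is the discrepancy principle of Morozov [1966], and our lower bound is in the spirit of the van Trees inequality [Gill and Levit, 1995].

Section 2 sets out the model, and Section 3 defines the critical number of seeds. Section 4 proves a lower bound for all estimators and error bounds for general tessellations. Section 5 applies them to polygons and spheres. Section 6 discusses limitations.

## 2 Framework and definitions

### 2.1 *Depths of noisy functional data*

We assume the following throughout.

**A1:** The support $S\subset\mathbb R^3$ has area one. It is a sphere, or a planar polygon with Lipschitz boundary, possibly non-convex and with holes.

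**A2:** $X_i=\mu+Z_i$ for $i\in\{1,\dots,n\}$, with $n\ge3$ and $\mu$ continuous. The $Z_i$ are independent centered Gaussian processes with Matérn covariance $C(s-t)$, unit variance and smoothness $\alpha\in(0,1)$.

**A3:** The locations $s_1,\dots,s_N$ form a Poisson process of intensity $m$ on $S$. The data are $Y_{ij}=X_i(s_j)+\sigma\varepsilon_{ij}$, with $\sigma>0$ and standard normal errors. Locations, processes and errors are all independent.

Limits are taken as $m\to\infty$, with $n=n(m)$ arbitrary. The symbols $\lesssim$ and $\asymp$, and the positive constants $c,c'$, do not depend on $m$, $n$ or the indices used below.

We use standard properties of the Matérn covariance [Stein, 1999]. It is positive and, with $\gamma=1-C$ and some $\theta>0$, it satisfies on bounded sets

$$
\gamma(h)=\theta|h|^{2\alpha}+O(|h|^2),\qquad \gamma(h)\asymp|h|^{2\alpha},\qquad |\nabla^pC(h)|\lesssim|h|^{2\alpha-p},\quad p\in\{1,2\}. \tag{1}
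$$

Its reproducing kernel Hilbert space $H_0$ on $\mathbb R^3$ is the Sobolev space of order $\alpha+3/2$, with an equivalent norm.

For $z\in\mathbb R^n$, the simplicial depth [Liu, 1990] of $z_1$ among the other coordinates is

$$
G(z)=\binom{n-1}{2}^{-1}\sum_{2\le j<l\le n}\mathbb I\{z_1\text{ lies between }z_j\text{ and }z_l\}.
$$

Including $z_1$ in the empirical distribution adds a constant and multiplies $G$ by $(n-1)(n-2)/n^2$, which does not affect any rate.

Consider Voronoi cells $E_k\subset S$ of areas $\lambda_k$. Let $\bar Y_k\in\mathbb R^n$ collect the averages of the $n$ units in $E_k$. The integrated depth and the Voronoi Depth of the first unit are

$$
\mathrm{IFD}_n=\int_SG(X_1(s),\dots,X_n(s))\,ds,\qquad \mathrm{VD}=\sum_k\lambda_kG(\bar Y_k),
$$

where empty cells contribute zero. We write $\mathrm{MSE}=\mathrm E(\mathrm{VD}-\mathrm{IFD}_n)^2$, and set

$$
r_{m,n}=\frac1{n\,m^{(2+\alpha)/(2+2\alpha)}},\qquad v=\frac{4\arcsin(1/4)}{\sqrt3\,\pi^2}\approx0.059 .
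$$

### 2.2 *Voronoi tessellations*

Tessellations are indexed by a resolution $K$, with $\nu=K^{-1/2}$, and satisfy:

**T1:** Every cell has diameter $\lesssim\nu$ and area $\gtrsim\nu^2$.

**T2:** $K\to\infty$ and $K\le m/(\log m)^2$.

Let $N_k$ be the number of locations in $E_k$, $\pi_k$ their empirical distribution, and $U_k$ the uniform distribution on $E_k$.

Let $\mathcal G$ be the event that $m\lambda_k/2\le N_k\le2m\lambda_k$ for all $k$. By Poisson tail bounds, its complement has probability smaller than any power of $1/m$. Since depths are bounded, we may condition on $\mathcal G$ when studying VD. The configurations in different cells then remain independent, the locations in $E_k$ are i.i.d. from $U_k$ given $N_k$, and

$$
\mathrm E(1/N_k)=1/(m\lambda_k)+O(K^2/m^2).
$$

## 3 Critical number of seeds

**Definition 1** (Imbalance)**.** The imbalance of the cell $E_k$ is

$$
b_k=\frac{\sigma^2}{m\lambda_k}-\iint\gamma(s-t)\,dU_k(s)\,dU_k(t).
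$$

This is, to first order, the variance added by the noise minus the variance removed by averaging. By T1, $|b_k|\lesssim\delta:=K^{-\alpha}+K/m$.

When $S$ is a polygon, let $\mathcal V_K$ be the tessellation whose seeds are the points in $S$ of a triangular lattice with $K$ points per unit area. It satisfies T1 and has $K+O(\sqrt K)$ seeds. All but $O(\sqrt K)$ of its cells are regular hexagons of area $1/K$. By (1), their imbalance is

$$
b(K)+O(1/K),\qquad b(K)=\sigma^2K/m-\theta H_\alpha K^{-\alpha}, \tag{2}
$$

where $H_\alpha$ is the mean of $|s-t|^{2\alpha}$ for two independent uniform points of a regular hexagon of area one.

**Definition 2** (Critical number of seeds)**.** The critical number of seeds is the root of $b(K)$, namely

$$
K^\star=(\theta H_\alpha m/\sigma^2)^{1/(1+\alpha)}.
$$

**Definition 3** (Discrepancy rule)**.** Let $\Delta_j=(Y_{1j}-Y_{2j})/\sqrt2$, and let $\bar\Delta_k$ be the average of these values in the $k$-th cell of $\mathcal V_K$. Then $\hat K$ is the smallest $K\in\{\sqrt m,2\sqrt m,\dots\}$ such that

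$$
\sum_k\sum_{s_j\in E_k}(\Delta_j-\bar\Delta_k)^2\le\sigma^2N .
$$

The rule uses neither $\mu$ nor $C$.

## 4 Theoretical properties of the Voronoi Depth under noise

### 4.1 *Hermite representation of the error*

Let $H=H_0\oplus\ell^2$, let $x_s=C(\cdot-s)\in H_0$, and let $(e_j)$ be the standard basis of $\ell^2$. We realize $Z_i(s)=W_i(x_s)$ and $\varepsilon_{ij}=W_i(e_j)$, where $W=(W_1,\dots,W_n)$ consists of independent isonormal processes on $H$.

Let $w_q$ be the squared norm of the component of degree $q$ in the Hermite expansion of $G$. For unit vectors $y,y'\in H$, Mehler's formula [see, e.g., Janson, 1997] gives

$$
\mathrm E\{G(W(y))G(W(y'))\}=\sum_{q\ge0}w_q\langle y,y'\rangle^q. \tag{3}
$$

Define

$$
\bar x_k=\int x_s\,d\pi_k,\qquad \bar e_k=\frac{\sigma}{N_k}\sum_{s_j\in E_k}e_j,\qquad \tau_k=\|\bar x_k+\bar e_k\|,\qquad y_k=\frac{\bar x_k+\bar e_k}{\tau_k}.
$$

The function $G$ is invariant under common shifts and positive rescalings. Hence $G(\bar Y_k)=G(W(y_k))$, and $\mu$ plays no role. By (3), conditionally on the locations, the mean squared error is

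$$
\sum_{q\ge1}w_q\|V_q\|^2,\qquad V_q=\sum_k\lambda_ky_k^{\otimes q}-T_q,\qquad T_q=\int_Sx_s^{\otimes q}\,ds. \tag{4}
$$

Let $\Phi$ be the standard normal distribution function. For a standard normal vector $z$, the conditional mean of $G(z)$ given $z_1$ is $g(z_1)$, where $g=2\Phi(1-\Phi)$. Thus $w_q=g_q^2+w_q^\circ$, where $g_q$ are the normalized Hermite coefficients of $g$, and $w^\circ_q\ge0$ are the weights of $G^\circ(z)=G(z)-g(z_1)$.

**Lemma 1.** *We have $g_2\neq0$, $\sum_qqg_q^2=v$, and $\sum_qq^pg_q^2<\infty$ for every $p$. Moreover,*

$$
\sum_qw_q^\circ\min(q,t)\asymp\frac{\sqrt t}n\quad(t\ge1),\qquad \sum_{q\le t}qw_q^\circ\asymp\frac{\sqrt t}n\quad(t\text{ large}). \tag{5}
$$

**Proof:** The function $g$ is strictly decreasing in $z_1^2$, so $g_2\ne0$. All its derivatives are bounded, which gives the summability. Furthermore,

$$
\sum_qqg_q^2=\mathrm Eg'(z_1)^2=\frac2{\sqrt3\pi}\,\mathrm E\{2\Phi(z_1/\sqrt3)-1\}^2=v,
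$$

by the arcsine formula for Gaussian signs with correlation $1/4$.

Let $z,z'$ be standard normal vectors with coordinatewise correlation $\rho=1-1/t$. Then

$$
\mathrm E\{G^\circ(z)-G^\circ(z')\}^2=2\sum_qw^\circ_q(1-\rho^q)\asymp t^{-1}\sum_qw_q^\circ\min(q,t).
$$

Given $(z_1,z_1')$, the difference on the left is a centered U-statistic of order two. Its variance lies between $4\zeta_1/(n-1)$ and $2\zeta_2/(n-1)$, where $\zeta_2$ is the variance of the kernel and $\zeta_1$ that of its first projection [Hoeffding, 1948].

The signs of $z_1-z_2$ and $z_1'-z_2'$ differ with probability $\arccos(\rho)/\pi\asymp t^{-1/2}$. Hence $\mathrm E\zeta_2\lesssim t^{-1/2}$. The centered first projection equals

$$
\{1-2\Phi(z_1)\}\big(\mathbb I\{z_2<z_1\}-\mathbb I\{z_2'<z_1'\}\big)+O(|z_1-z_1'|).
$$

Given $z_1-z_2$ and $z_1'-z_2'$, the variable $z_1$ is normal with variance $1/2$. So the first term has $L^2$ norm $\gtrsim t^{-1/4}$, while the second has norm $\lesssim t^{-1/2}$. This proves the first relation in (5) for large $t$. Changing the constants covers all $t\ge1$.

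The upper bound in the second relation follows from the first. For the lower bound, fix a small $\epsilon>0$. If $\epsilon t\ge1$, then

$$
\sum_{q\le t}qw_q^\circ\ge\sum_qw_q^\circ\{\min(q,\epsilon t)-\epsilon\min(q,t)\}\ge(c\sqrt\epsilon-c'\epsilon)\sqrt t/n. \qquad\square
$$

### 4.2 *A lower bound for all estimators*

**Theorem 1.** *Under A1–A3, every function $\hat T$ of the locations and the data, even one depending on $\mu$, $C$ and $\sigma$, satisfies*

$$
\mathrm E(\hat T-\mathrm{IFD}_n)^2\ge(1-o(1))\,v\sigma^2/m+c\,r_{m,n}.
$$

**Proof:** Let $P$ be the orthogonal projection of $H$ onto the span of the vectors $x_{s_j}+\sigma e_j$. Replace $W$ by $W\circ P+\tilde W\circ(I-P)$, with $\tilde W$ an independent copy of $W$. This produces a copy of $\mathrm{IFD}_n$ that is conditionally independent of it given the data. By (3), the expected conditional variance of $\mathrm{IFD}_n$ is therefore

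$$
\sum_{q\ge1}w_qD_q,\qquad D_q=\mathrm E\|T_q-P^{\otimes q}T_q\|^2 .
$$

This quantity bounds the error of $\hat T$ from below.

Take smooth functions $h_1,\dots,h_J:\mathbb R^3\to[0,1]$ with disjoint compact supports, and points $t_a\in S\cap\operatorname{supp}h_a$. The vectors $\omega_a=h_a-\sigma^{-1}\sum_jh_a(s_j)e_j$ satisfy $P\omega_a=0$. Let $\Omega$ be the symmetrization of $\Omega_0=\sum_a\omega_a\otimes x_{t_a}^{\otimes(q-1)}$, so that $P^{\otimes q}\Omega=0$.

Since $\langle\omega_a,x_{t_b}\rangle=h_a(t_b)$ vanishes for $a\ne b$, we have $\|\Omega\|^2\le\|\Omega_0\|^2/q+J$. Also,

$$
\mathrm E\|\Omega_0\|^2=F+\frac m{\sigma^2}\int_S\sum_ah_a^2\le F+\frac m{\sigma^2},\qquad F=\Big\|\sum_ah_a\otimes x_{t_a}^{\otimes(q-1)}\Big\|^2 .
$$

The Cauchy–Schwarz inequality applied to $\langle T_q,\Omega\rangle$ gives

$$
D_q\ge\frac{q\,\big\{\sum_a\int_Sh_a(s)C(s-t_a)^{q-1}ds\big\}^2}{m/\sigma^2+F+qJ}. \tag{6}
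$$

For fixed $q$, choose a fixed family with small supports and with $\int_S\sum_ah_a$ close to one. Then (6) yields $\liminf mD_q\ge q\sigma^2$.

For $q\le m^{\alpha/(1+\alpha)}$, let $L=cq^{-1/(2\alpha)}$ with $c$ small. Let $\{t_a\}$ be a maximal $3L$-separated subset of $S$, so that $J\asymp L^{-2}$. Put $h_a=h((\cdot-t_a)/L)$, where $h$ is supported in the unit ball and equals one near the origin. By (1), the sum in (6) is $\gtrsim1$.

The Hilbert-valued function $\sum_ah_a\,x_{t_a}^{\otimes(q-1)}$ has squared $L^2$ norm $\lesssim JL^3$, and squared Sobolev norm of order three $\lesssim JL^{-3}$. Interpolation gives $F\lesssim JL^{-2\alpha}$. Hence $F+qJ\lesssim q^{1+1/\alpha}\le m$, and $D_q\gtrsim q/m$.

Sum the first bound against $g_q^2$ and the second against $w_q^\circ$. Fatou's lemma and Lemma 1 give the result. $\square$

### 4.3 *Error of the Voronoi Depth*

From now on $1/3<\alpha<1$, and we fix $\kappa$ with $1<\kappa<\min\{2,\,1/\alpha,\,4-1/\alpha\}$. We first show that interchanging a cell average and a tensor power has a small effect.

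**Lemma 2.** *Assume T1. For probability measures $\pi_k$ on $E_k$, let $j_k=\bar x_k^{\otimes q}-\int x_s^{\otimes q}d\pi_k$. If $|a_k|\lesssim1$ and $q\le\nu^{-2\alpha}$, then*

$$
\Big\|\sum_k\lambda_ka_kj_k\Big\|^2\lesssim\nu^2(q\nu^{2\alpha})^\kappa .
$$

**Proof:** For independent $s\sim\pi_k$ and $t\sim\pi_l$, write

$$
C(s-t)=u_0+u_1(s)+u_2(t)+u_{12}(s,t),
$$

where $u_0$ is constant, $u_1$ and $u_2$ are centered, and $u_{12}$ is centered in each variable. With $f(u)=u^q$,

$$
\langle j_k,j_l\rangle=\mathrm E\{f(u_0+u_1+u_2+u_{12})-f(u_0+u_1)-f(u_0+u_2)+f(u_0)\}. \tag{7}
$$

For $k=l$, all four arguments lie in $[0,1]$, have mean $u_0$, and are within $O(\nu^{2\alpha})$ of it. Taylor's formula gives $\|j_k\|^2\lesssim(q\nu^{2\alpha})^2$. Thus, for any fixed $M$, the pairs of cells at distance less than $M\nu$ contribute $\lesssim\nu^2(q\nu^{2\alpha})^2$.

Now let the cells be at distance $r\ge M\nu$, and put $z=qr^{2\alpha}$. By (1),

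$$
|u_1|+|u_2|\lesssim(\nu/r)r^{2\alpha},\qquad |u_{12}|\lesssim(\nu/r)^2r^{2\alpha}.
$$

For $M$ large, all intermediate arguments of $f$ lie in $[0,1-cr^{2\alpha}]$. On this interval $|f^{(p)}|\lesssim q^pe^{-cz}$ for $p\le4$.

Removing $u_{12}$ from (7) changes it by

$$
\mathrm E\{f'(u_0+u_1+u_2)u_{12}\}+O\big((\nu/r)^4z^2e^{-cz}\big).
$$

By the centering of $u_{12}$, we may subtract $f'(u_0+u_1)+f'(u_0+u_2)-f'(u_0)$ from the first factor. The expectation is therefore $O((\nu/r)^4z^3e^{-cz})$.

What remains of (7) is the double difference over $[0,1]^2$ of $\Psi(t_1,t_2)=\mathrm Ef(u_0+t_1u_1+t_2u_2)$. By independence and centering, $\partial_1\Psi(0,\cdot)=\partial_2\Psi(\cdot,0)=0$. The double difference is thus bounded by $\sup|\partial_1^2\partial_2^2\Psi|\lesssim(\nu/r)^4z^4e^{-cz}$.

Altogether $|\langle j_k,j_l\rangle|\lesssim(\nu/r)^4z^\kappa$. Since $\alpha\kappa<1$, the distant pairs contribute

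$$
\lesssim\nu^4q^\kappa\int_\nu^\infty r^{2\alpha\kappa-3}dr\lesssim\nu^2(q\nu^{2\alpha})^\kappa. \qquad\square
$$

Declare any $O(\sqrt K)$ cells *exceptional*. Let $b^\circ:S\to\mathbb R$ vanish on them, and equal $b_k$ on each other cell $E_k$. We shall use the following consequence of $C(h)^q\le e^{-cq|h|^{2\alpha}}$:

$$
\Big\|\int_Sf(s)x_s^{\otimes q}ds\Big\|^2\lesssim\min\{q^{-1/\alpha}\|f\|_\infty^2,\ \|f\|_1^2\}. \tag{8}
$$

**Proposition 1.** *Assume T1–T2 and condition on $\mathcal G$. For $q\le1/\delta$,*

$$
V_q=A_q-\frac q2\int_Sb^\circ(s)x_s^{\otimes q}ds+R_q,\qquad \mathrm E\|R_q\|^2\lesssim\nu^2(q\delta)^\kappa+q^{-1/\alpha}(q\delta)^4,
$$

*where $A_q$ is orthogonal to the other two terms. Moreover, $\mathrm E\|A_q\|^2\le(1+o(1))q\sigma^2/m$ uniformly in $q$, with asymptotic equality for each fixed $q$.*

**Proof:** We have $\tau_k^2=1+\hat b_k$, where $\hat b_k=\sigma^2/N_k-\iint\gamma\,d\pi_kd\pi_k=O(\delta)$. Hence

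$$
a_k:=\tau_k^{-q}=1-q\hat b_k/2+O(q^2\delta^2).
$$

Decompose $V_q=A_q+\sum_k\lambda_ka_kj_k+\sum_k\lambda_kv_k$, with

$$
A_q=\sum_k\lambda_k(y_k^{\otimes q}-a_k\bar x_k^{\otimes q}),\qquad v_k=a_k\int x_s^{\otimes q}d\pi_k-\int x_s^{\otimes q}dU_k .
$$

The $k$-th summand of $A_q$ is a sum of tensors that each contain a factor $\bar e_k$. These summands are therefore orthogonal to one another and to $H_0^{\otimes q}$, which contains the other terms. Thus

$$
\|A_q\|^2=\sum_k\lambda_k^2\Big\{1-\Big(1-\frac{\sigma^2}{N_k\tau_k^2}\Big)^q\Big\},
$$

and the claims on $A_q$ follow from $\sum_k\lambda_k=1$. The second term of the decomposition is bounded by Lemma 2.

The vectors $v_k$ are independent, and

$$
\mathrm E\|v_k\|^2\lesssim(q\delta)^2+\mathrm E(1/N_k)\Big(1-\iint C^q\,dU_kdU_k\Big)\lesssim(q\delta)^2 .
$$

So $\sum_k\lambda_k(v_k-\mathrm Ev_k)$ has mean squared norm $\lesssim\nu^2(q\delta)^2$.

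Label the locations in $E_k$ in random order, and let $\beta(s)$ be the expectation of $a_k-1$ given that the first one equals $s\in E_k$. By exchangeability,

$$
\sum_k\lambda_k\mathrm Ev_k=\int_S\beta(s)x_s^{\otimes q}ds .
$$

The diagonal pairs and the pairs involving the first location contribute $O(\nu^{2\alpha}/N_k)$ to $\hat b_k$. Hence the conditional mean of $\hat b_k$ is $b_k+O(\delta^2)$, and $\beta=-qb_k/2+O(q^2\delta^2)$ on $E_k$.

By (8), this last remainder contributes $\lesssim q^{-1/\alpha}(q\delta)^4$. The exceptional cells have total area $O(\nu)$, so they contribute $\lesssim(q\delta\nu)^2$. $\square$

Put $\Lambda=1$ if $\alpha\ne2/3$, and $\Lambda=1+(\log m)/n$ if $\alpha=2/3$.

**Theorem 2.** *Assume A1–A3, T1–T2 and $1/3<\alpha<1$.*

1. *If $K\asymp m^{1/(1+\alpha)}$ and $|b_k|\le\eta$ on all non-exceptional cells, then*
$$
\mathrm{MSE}\le(1+o(1))\,v\sigma^2/m+c'(r_{m,n}+\Lambda\eta^2).
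$$

2. *If the $b_k$ have a common sign and $|b_k|\ge\eta$ on all non-exceptional cells, then $\mathrm{MSE}\ge c\eta^2-o(\delta^2)$. If also $K\asymp m^{1/(1+\alpha)}$, then*
$$
\mathrm{MSE}\ge(1-o(1))\,v\sigma^2/m+c\eta^2 .
$$

**Proof:** When $K\asymp m^{1/(1+\alpha)}$, we have

$$
\delta\asymp\nu^{2\alpha},\qquad \nu^2\delta\asymp1/m,\qquad \nu^2\delta^{1/2}/n\asymp r_{m,n}.
$$

In this case $q^{-1/\alpha}(q\delta)^4\asymp\nu^2(q\delta)^{4-1/\alpha}$. By the choice of $\kappa$, we get $\mathrm E\|R_q\|^2\lesssim\nu^2(q\delta)^\kappa$ for $q\le1/\delta$.

*Part 1.* For cells at distance $r\ge M\nu$, with $M$ large,

$$
0\le\langle y_k,y_l\rangle\le(1-cr^{2\alpha})(1+c'\delta)\le1-cr^{2\alpha}/2 .
$$

Together with (8), this gives $\|V_q\|^2\lesssim\nu^2+q^{-1/\alpha}\lesssim\nu^2$ for $q>1/\delta$. By Lemma 1, these terms and the $R_q$ contribute to (4)

$$
\lesssim\nu^2\sum_qw_q\min(1,q\delta)^\kappa\lesssim\nu^2(\delta^\kappa+\delta^{1/2}/n)=o(1/m)+O(r_{m,n}).
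$$

Again by Lemma 1, the $A_q$ contribute at most

$$
(1+o(1))\,\frac{\sigma^2}m\Big(v+\frac{c'}{n\sqrt\delta}\Big)=(1+o(1))\frac{v\sigma^2}m+O(r_{m,n}).
$$

For the terms containing $b^\circ$, we may assume $\eta\lesssim\delta$. Relation (5) gives $\sum_{q\ge2^i}w_q^\circ\lesssim2^{-i/2}/n$. By (8), these terms contribute

$$
\lesssim\eta^2\sum_{q\le1/\delta}w_qq^{2-1/\alpha}\lesssim\eta^2+\frac{\eta^2}n\sum_{1\le2^i\le1/\delta}2^{i(3/2-1/\alpha)} .
$$

If $\alpha\le2/3$, this is $\lesssim\Lambda\eta^2$. If $\alpha>2/3$, the last term is $\lesssim\delta^{1/2+1/\alpha}/n\asymp r_{m,n}$.

*Part 2.* The covariance is bounded below on $S\times S$, so $\|\int_Sb^\circ x_s^{\otimes2}ds\|^2\gtrsim\eta^2$. Proposition 1 gives

$$
\mathrm E\|V_2-A_2\|^2\ge c\eta^2-c'(\nu^2\delta^\kappa+\delta^4).
$$

The subtracted term is always $o(\delta^2)$, because $\nu^2\le\delta^{1/\alpha}$. It is $o(1/m)$ when $K\asymp m^{1/(1+\alpha)}$. By orthogonality, for every fixed $q_0\ge2$, the expectation of (4) is at least

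$$
\sum_{q\le q_0}g_q^2\,\mathrm E\|A_q\|^2+g_2^2\,\mathrm E\|V_2-A_2\|^2 .
$$

Both claims follow, the second by letting $q_0\to\infty$ after $m\to\infty$. $\square$

## 5 Application to polygonal and spherical supports

### 5.1 *Polygons*

**Theorem 3.** *Assume A1–A3 with $S$ a polygon and $1/3<\alpha<1$. Use the tessellation $\mathcal V_K$, with $K$ satisfying T2.*

1. *If $K\asymp K^\star$, then*
$$
(1-o(1))\frac{v\sigma^2}m+c\Big\{r_{m,n}+\frac{(K-K^\star)^2}{m^2}\Big\}\le\mathrm{MSE}\le(1+o(1))\frac{v\sigma^2}m+c'\Big\{r_{m,n}+\Lambda\frac{(K-K^\star)^2}{m^2}\Big\}.
$$

2. *If $K\notin[K^\star/2,2K^\star]$, then $\mathrm{MSE}\gtrsim m^{-2\alpha/(1+\alpha)}$.*

*In particular, suppose that $n/m^{\alpha/(2+2\alpha)}\to\infty$. Then $\mathrm{MSE}=O(1/m)$ if and only if $K-K^\star=O(\sqrt m)$. Moreover, $m\,\mathrm{MSE}$ tends to the optimal value $v\sigma^2$ if and only if $K-K^\star=o(\sqrt m)$.*

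**Proof:** Declare exceptional the cells that are not regular hexagons of area $1/K$.

If $K\asymp K^\star$, then $|b(K)|\asymp|K-K^\star|/m$, and the remainder in (2) is $O(1/K)=o(m^{-1/2})$. The upper bound follows from part 1 of Theorem 2. If $|b(K)|$ exceeds twice the bound on this remainder, the lower bound is the average of those in Theorem 1 and in part 2 of Theorem 2. Otherwise $(K-K^\star)^2/m^2=o(1/m)$, and Theorem 1 suffices.

If $K\notin[K^\star/2,2K^\star]$, then $|b(K)|\asymp\delta\gtrsim m^{-\alpha/(1+\alpha)}$ and $1/K=o(\delta)$. Part 2 of Theorem 2 applies with $\eta\asymp\delta$.

Under the final condition on $n$, we have $r_{m,n}=o(1/m)$ and $\Lambda\to1$. Since $2\alpha/(1+\alpha)<1$, the two equivalences follow. $\square$

The optimal rate is also attained with the number of seeds of Definition 3.

**Theorem 4.** *Assume A1–A3 with $S$ a polygon and $1/3<\alpha<1$. Then $\hat K=K^\star+O_P(\sqrt m)$, and the Voronoi Depth computed on $\mathcal V_{\hat K}$ satisfies*

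$$
(\mathrm{VD}-\mathrm{IFD}_n)^2=O_P(1/m+r_{m,n}).
$$

**Proof:** Write $\Delta_j=Z(s_j)+\sigma\varepsilon_j$, where $Z$ is distributed as $Z_1$ and the $\varepsilon_j$ are independent standard normal variables. Let $\mathcal R(K)$ be the left side minus the right side of the inequality in Definition 3, divided by $m$. We claim that, conditionally on $\mathcal G$,

$$
\mathrm E\{\mathcal R(K)+b(K)\}^2\lesssim K^{-1-\alpha},\qquad \sqrt m\le K\le2K^\star. \tag{9}
$$

In this range $\delta\asymp K^{-\alpha}$ and $1/m\lesssim K^{-1-\alpha}$. Given the locations, the sum of squares splits into three parts.

- The noise part is $\sigma^2\chi^2_{N-K'}$, where $K'$ is the number of cells. Its variance is $\lesssim m$.
- The cross term is centered, with variance $\lesssim m$.
- The signal part has mean $\sum_kN_k\iint\gamma\,d\pi_kd\pi_k$. Its variance is $2\|\sum_kN_kj_k\|^2$ with $q=2$, which is $\lesssim m^2K^{-1-\alpha}$ by Lemma 2.

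The summands of the last mean are independent and of size $O(mK^{-1-\alpha})$, so their sum has variance $\lesssim m^2K^{-1-2\alpha}$. Their expectations are $(\mathrm EN_k-1)\iint\gamma\,dU_kdU_k$. Hence $\operatorname{Var}\mathcal R(K)\lesssim K^{-1-\alpha}$, and

$$
\mathrm E\mathcal R(K)=-\sum_k\lambda_kb_k+O(K^{1-\alpha}/m)=-b(K)+O(K^{-2\alpha}+K^{-1/2-\alpha}+K^{-1}).
$$

Since $1/3<\alpha<1$, this proves (9).

Fix $t\ge1$ and apply Chebyshev's inequality at the grid points. The failures of $\mathcal G$ at these points have negligible total probability.

- For $K\le K^\star/2$, we have $-b(K)\gtrsim K^{-\alpha}$, so $\Pr\{\mathcal R(K)\le0\}\lesssim K^{\alpha-1}$. These probabilities sum to $O((K^\star)^\alpha/\sqrt m)=o(1)$.
- For $K^\star/2<K\le K^\star-t\sqrt m$, the same probability is $\lesssim m/(K^\star-K)^2$. These sum to $O(1/t)$.
- At the first grid point above $K^\star+t\sqrt m$, we have $\Pr\{\mathcal R(K)>0\}\lesssim1/t^2$.

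Therefore $\limsup\Pr\{|\hat K-K^\star|>(t+1)\sqrt m\}\lesssim1/t$.

The window $|K-K^\star|\le(t+1)\sqrt m$ contains at most $2t+3$ grid points. At each of them, Theorem 3 gives $\mathrm{MSE}\lesssim t^2(1/m+r_{m,n})$, because $\Lambda/m\lesssim1/m+r_{m,n}$. Markov's inequality and a union bound over these points complete the proof. $\square$

### 5.2 *The sphere*

On the sphere, we balance the cells by adapting their shape to the latitude. Two grids are joined, as in the Yin–Yang grid of Kageyama and Sato [2004].

**Proposition 2.** *Assume A1–A3 with $S$ a sphere and $1/3<\alpha<1$. There are Voronoi tessellations, depending on $m$, $\sigma$, $\theta$ and $\alpha$, for which*

$$
\mathrm{MSE}\le(1+o(1))\,v\sigma^2/m+O(r_{m,n}).
$$

**Proof:** Take $\nu=m^{-1/(2+2\alpha)}$. A planar rectangle with sides $\nu a$ and $\nu a'$ has imbalance $\nu^{2\alpha}B(a,a')+O(\nu^2)$. Here $B(a,a')$ is $\sigma^2/(aa')$ minus $\theta$ times the mean of $|s-t|^{2\alpha}$ over the rectangle with sides $a$ and $a'$. The function $B$ is smooth, has negative derivative in $a'$, and decreases from $+\infty$ to $-\infty$ in that variable. So $B(a,\psi(a))=0$ defines a smooth positive function $\psi$.

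Let $\varrho$ be the radius of $S$, and solve $\ell'=\psi(\cos(\ell/\varrho))$ with $\ell(0)=0$. Draw equally spaced meridians, at distance $\nu+O(\nu^2)$ on the equator. Draw parallels at the signed arc distances $\ell(j\nu)$ from the equator, for integer $j$, up to latitudes $\pm60^\circ$. Their intersections are seeds.

The two polar caps lie inside a copy of this band rotated by $90^\circ$. Add the points of the rotated grid that lie in the caps, at distance at least $\nu$ from the original band. The resulting tessellation satisfies T1.

Apart from $O(1/\nu)$ cells near the seams, the seeds around each cell lie within $O(\nu^2)$ of a planar rectangular lattice with sides $\nu a$ and $\nu\psi(a)$, for some $a\in[1/2,1]$. The projection of the cell onto the tangent plane thus differs from the corresponding rectangle by a set of area $O(\nu^3)$. Hence

$$
b_k=O(\nu^{1+2\alpha}+\nu^2)=o(m^{-1/2}),
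$$

and part 1 of Theorem 2 applies. $\square$

## 6 Conclusion and future developments

For Gaussian Matérn fields with $1/3<\alpha<1$ and a common Poisson design, the Voronoi Depth attains the optimal rate when its cells remove as much variance as the noise adds. Proposition 1 explains why: an imbalance $b$ multiplies the component of degree $q$ of the depth by about $1-qb/2$, so a single balance condition corrects all components at once. On polygons, the rate is reached by refining the tessellation until the residual variance within the cells falls to the noise variance.

The results are asymptotic, and we have not examined their finite-sample accuracy. For $\alpha\le1/3$, the term $\delta^4$ in Proposition 1 is no longer negligible, and we do not know whether suitable tessellations remain optimal. Non-Gaussian fields, partial observation and designs that differ across units are not covered. In the last case, Definition 1 suggests giving each unit its own tessellation.
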